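# DIAM: A Superlinear Rate with a Dimension-Free Exponent for Complementarity Problems with an Analytic Convex Potential

Claude

*Autonomous unpublished manuscript*

**Abstract**

DIAM is a deterministic algorithm for mixed complementarity problems on the cube $[-1,1]^n$ whose function is the gradient of a convex potential $F$. It needs no nonsingularity, strict complementarity or error bound. We count exact evaluations of $F$ and $\nabla F$, and write $\Lambda=\log(1/\epsilon)$. Suppose the starting value of $F$ does not exceed its values on the boundary. If $F$ is holomorphic and bounded by one within distance $r$ of the cube, residual $\epsilon$ is reached in $\mathrm{poly}(n,\log(\Lambda/r))\,\Lambda^{9/10}$ evaluations. If $F$ is a polynomial of degree $d$ that varies by at most one, $\mathrm{poly}(n,d)\log^2\Lambda$ evaluations suffice. Without the condition on the starting value, both bounds hold with an extra factor $3^n$. Neither bound extends to general (nongradient) maps that are pseudo-monotone at a solution. For analytic maps of that kind, deterministic algorithms need order $(\Lambda/\log\Lambda)^{1-2^{-n}}$ function and Jacobian evaluations in dimension $n$.

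## 1 Introduction

This paper asks how quickly a complementarity problem can be solved when nothing is assumed about the regularity of its solutions.

Let $Q:=[-1,1]^n$, to which any bounded box can be scaled, and let $f:Q\to\mathbb R^n$. The mixed complementarity problem MCP$(f,Q)$ is to find a zero in $Q$ of the residual
$$H(x):=x-\Pi_Q(x-f(x)),$$
where $\Pi_Q$ is the Euclidean projection. The problem is *pseudo-monotone at a solution* if some solution $x^*$ satisfies
$$f(x)^\top(x-x^*)\ge0\qquad\text{for all }x\in Q. \tag{1}$$
This is now usually called the Minty condition. It holds, in particular, when $f=\nabla F$ with $F$ convex.

Billups and Ferris [2] showed that their QPCOMP algorithm converges globally under (1), and converges quickly near a regular solution. They presented this as a gain in robustness that costs no efficiency. Their rate does not apply at singular solutions, and they attributed the limited accuracy of QPCOMP on the Von Thünen models to such a singularity. Later superlinear results replace regularity by an error bound; see Lee and Wright [7] and the references there.

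Without such assumptions, the published bounds known to us are at best linear in $\Lambda=\log(1/\epsilon)$. The center of gravity method minimizes a convex function in $O(n\Lambda)$ evaluations, and linear growth in $\Lambda$ is unavoidable under finite smoothness [9]. Anagnostides, Farina, Sandholm and Zhang [1] solve problems satisfying (1) in time polynomial in $n$ and $\Lambda$, and [14] does the same with resolvents. A polynomial of degree $d$ can be interpolated, but it has $\binom{n+d}{d}$ coefficients.

Our main result, Theorem 4.5, gives two bounds for suitably normalized convex potentials:

1. For analytic $F$, the number of evaluations is $\Lambda^{9/10}$, up to factors polynomial in $n$, $\log\Lambda$ and the logarithm of the inverse radius of analyticity.
2. For polynomial $F$ of degree $d$, it is $\mathrm{poly}(n,d)\log^2\Lambda$.

These bounds apply when the starting value does not exceed the boundary values, as in an unconstrained problem whose initial level set lies inside the cube. For general bound constraints they are multiplied by $3^n$.

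Section 5 shows that (1) alone does not permit such rates. There the exponent of $\Lambda$ cannot be less than $1-2^{-n}$, which exceeds $9/10$ for $n\ge4$. In this sense the class treated in [2] does carry a cost in efficiency. The hard maps are not gradients, and we do not settle the intermediate case of nonsymmetric monotone maps.

Several ingredients have precedents. The use of parallel lines to locate a conjugate subspace goes back to Powell [10]. Renegar [11] obtained $\log\log(1/\epsilon)$ bounds for polynomial zeros by exploiting the scales between clusters. Near a fixed point of finite type, the shape of the level sets of a convex function is described in [5, 13]. Nested cutting plane methods appear in [3]. Our lower bound uses a resisting oracle, as in [9].

Section 2 explains the idea. Section 3 develops a step that crosses many levels at once, and Section 4 assembles the algorithm.

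Throughout, an *evaluation* of a potential returns $F(x)$ and $\nabla F(x)$ at a point of $Q$. We assume exact real arithmetic and do not charge for work between evaluations. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

## 2 The Basic Idea

Until Theorem 4.5 we make the following assumption.

**Assumption 2.1** *$F$ is a polynomial of degree at most $d$, where $d\ge2$. It is convex on $Q$, and $\max_QF-\min_QF\le1$.*

The algorithm uses only differences of values of $F$, so in the analysis we take $\min_QF=0$. For a *level* $\tau$, put
$$K(\tau):=\{x\in Q:F(x)\le e^{-\tau}\}.$$
Our task is to get from $K(0)=Q$ to $K(\Lambda)$.

Given a point $z$, a direction $v$ and a number $T$, define
$$\Psi(x):=F(x+Tv)-F(x-Tv),\qquad \lambda(x):=\frac{\Psi(z)+\nabla\Psi(z)^\top(x-z)}{\nabla\Psi(z)^\top v}. \tag{2}$$
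Two evaluations determine $\lambda$. For a quadratic, $\{\lambda=0\}$ is the diametral hyperplane conjugate to $v$, and it contains the unconstrained minimizer.

This remains nearly true at a singular minimizer, provided $T$ is *large*. For example, let $F(x)=(x_1-a)^4+(x_2-b)^{100}$ and $v=(1,0)$, and put $\xi=z_1-a$. Newton's method reduces this error to $2\xi/3$. The hyperplane $\{\lambda=0\}$ reduces it to $2\xi^3/(T^2+3\xi^2)$.

In general, suppose $F(x+sv)$ is dominated by a term $c\,s^q$, with $q$ even, over a wide range of $s$. The error made by linearizing in $x$ is nonnegative for both signs of $s$. It therefore cannot be dominated by an $s^{q-1}$ term. This forces the coefficient of $s^{q-1}$ to be almost affine in $x$, and that coefficient is what $\Psi$ measures.

Three matters have to be settled.

1. We must find directions along which one term dominates, without knowing the minimizer.
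2. Directions in which the level sets hardly shrink spoil the argument, and need separate treatment.
3. We must bound how often the dominant terms change.

All three are handled through one fact: $-\log\mathrm{vol}\,K(\tau)$ is nearly a convex function of $\tau$.

## 3 Subproblem Solution

We use the following facts from convex geometry. Volumes are taken in the relevant affine hull.

- Every norm in dimension at most $n$ is within a factor $\sqrt n$ of a Euclidean norm (John's theorem).
- A convex subset of a convex body $\Omega$ that does not have the centroid of $\Omega$ in its interior has volume at most $(1-1/e)\,\mathrm{vol}\,\Omega$ [6]. Hence, if $G\subset\Omega$ has relative volume $\eta$, the center of gravity method on $\Omega$ finds a point with $F\le\sup_GF$ in $O(1+\log(1/\eta))$ evaluations.
- For a convex body $K$ of dimension at most $n$, $\mathrm{vol}(K-K)\le4^n\mathrm{vol}\,K$. For a convex body $Z=-Z$, a subspace $W$ and the orthogonal projection $\pi$ onto $W^\perp$, the product $\mathrm{vol}(\pi Z)\,\mathrm{vol}(Z\cap W)$ lies between $\mathrm{vol}\,Z$ and $2^n\mathrm{vol}\,Z$ [12].

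### 3.1 Measuring the Level Sets

**Lemma 3.1** *Let $p(s)=\sum_jp_js^j$ be a real polynomial of degree at most $d$.*

1. *If the values of $p$ on $[0,1]$ lie in an interval of length $V$, then $|p'|\le d^2V$ on $[0,1]$.*
2. *If $|p|\le V$ on $[0,R]$, then $|p_j|\le V(2d^2/R)^j/j!$, and $|p|\le2V$ on $[-R/(3d^2),R]$.*
3. *If $1\le q\le d$ and $|p(s)|\le Ms^q$ on $[R,64d^4R]$, then $|p_{q-1}|\le24d^2RM$.*

**Proof** Item 1 is Markov's inequality [4]. Item 2 follows by applying it repeatedly and using $e^{2/3}<2$.

For item 3, scale so that $R=1$. Write $p(s)/s^q=G_-+G_+$, where $G_-$ collects the negative powers. Let $M_-=\sup_{s\ge1}|G_-|$ and $M_+=\max_{[0,64d^4]}|G_+|$. Markov's inequality in the variable $1/s$ gives $|G_-(s)|\le2d^2M_-/s$.

Item 2, applied to $G_+$ on $[16d^2,64d^4]$, gives $M_+\le2(M+M_-/8)$. Applied to $G_-$ for $1/s\in[1/(4d^2),1]$, it gives $M_-\le2(M+M_+)$. Thus $M_-\le12M$, and $|p_{q-1}|\le2d^2M_-$. □

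Let $\|\cdot\|_\tau$ be the norm with unit ball $Z(\tau):=K(\tau)-K(\tau)$. Contracting $K(\tau)$ toward a minimizer shows that
$$\|u\|_\tau\le\|u\|_{\tau+a}\le e^a\|u\|_\tau\qquad(a\ge0). \tag{3}$$
Call $\tau$ *free* if $F>e^{1-\tau}$ on $\partial Q$, and set $\kappa:=8d^2$.

**Lemma 3.2** *Let $x\in K(\tau)$.*

1. *For all $u$, $|\nabla F(x)^\top u|\le2d^2e^{-\tau}\|u\|_\tau$.*
2. *If $\tau$ is free and $\|u\|_\tau\le1/\kappa$, then $x+u\in Q$ and $F(x+u)\le2e^{-\tau}$.*
3. *Let $\tau$ be free, $v\ne0$ and $F(x+sv)=\sum_jc_js^j$. Put $b(\tau):=\max_{1\le j\le d}(\tau+\log|c_j|)/j$. Then*
$$e^{b(\tau)}/(16d^4)\le\|v\|_\tau\le e^{b(\tau)+1}.$$

**Proof** Item 1 is Markov's inequality on the segments joining $x$ to points of $K(\tau)$.

For $a\in K(\tau)$, Lemma 3.1 gives $F(x+s(a-x))\le2e^{-\tau}$ when $|s|\le1/(4d^2)$. This segment cannot meet $\partial Q$, so it lies in $Q$. For $a,a'\in K(\tau)$, the point $x+(a-a')/\kappa$ is the midpoint of two points of such segments. This proves item 2.

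By item 2, $|F(x+sv)-e^{-\tau}|\le e^{-\tau}$ for $0\le s\le1/(\kappa\|v\|_\tau)$. The coefficient bound of Lemma 3.1 gives the left inequality in item 3. For $|s|\le e^{-b(\tau)}/2$, summing the series gives $F(x+sv)\le2e^{-\tau}$. This segment therefore lies in $K(\tau-1)$, and (3) gives the right inequality. □

Taking $x$ to be a minimizer, we see that on free levels $\log\|v\|_\tau$ is within $O(\log d)$ of a convex function with slopes in $[1/d,1]$.

Fix $D:=C_0n\log(nd)$, where $C_0$ is a large constant. The next lemma does not require a free level.

**Lemma 3.3** *Given $z\in Q$ and $\tau\ge0$, each of the following can be done with $O(nD+n\log(\tau+4))$ evaluations.*

1. *Perform a test that accepts if $z\in K(\tau+2)$, and accepts only if $z\in K(\tau)$.*
2. *If $z\in K(\tau)$, compute a Euclidean norm $|\cdot|_\tau$ with $|u|_\tau\le\|u\|_\tau\le e^D|u|_\tau$.*

**Proof** We describe the test for $\tau\ge-2$. Put $V=e^{-\tau-2}$, $c=F(z)+V$ and $K_c=\{x\in Q:F(x)\le c\}$. Let $M=9d^2$ and $\theta_0=1/((n+1)!\,(2M)^{n+1})$.

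Start with $P=Q$, and take a simplex of maximum volume in $P$. Suppose that for one of its vertices $u$, the point $z+\theta_0(u-z)$ is outside $K_c$. The largest $\theta^*$ with $z+\theta^*(u-z)\in K_c$ lies in $[V,\theta_0)$, by convexity. Bisection on $\log\theta$ finds $\theta\in[(1-1/(4d^2))\theta^*,\theta^*]$. In round $i$, set $x^i=z+\theta(u-z)$ and $g^i=\nabla F(x^i)$, and intersect $P$ with the slab
$$|(g^i)^\top(x-z)|\le MV.$$
Reject if $i=n+1$ or if some $x^j$ is outside $P$. Otherwise repeat with the new $P$.

Suppose instead that no vertex fails. By maximality of the simplex, points of $P$ have barycentric coordinates in $[-1,1]$. So $P$ lies in a translate of $n+2$ times the simplex, and $K_c\cap P$ contains a translate of $\theta_0P/(n+2)$. Let $m=\min_PF$. The center of gravity method now finds, in $O(nD)$ evaluations, a point $z'\in P$ with $F(z')\le(c+m)/2$. Accept if and only if $F(z')\ge c-2V$.

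If the test accepts, then $c-m\le4V$. Markov's inequality on $K_c\cap P$ gives $|(g^i)^\top(x-z)|\le8d^2V<MV$ on that set. By convexity, $K_c\subset P$. Hence $m=0$ and $F(z)\le4V\le e^{-\tau}$.

Conversely, let $F(z)\le V$. Then $|(g^i)^\top(x-z)|\le4d^2V$ on $K_c$, so $K_c\subset P$ throughout. Markov's inequality on the searched segment gives $F(x^i)\ge c-V/2$. Consider the matrix with entries $(g^i)^\top(x^j-z)/V$. Its diagonal entries are at least $1/2$, by convexity. All entries have size at most $M$, and those with $i<j$ have size at most $\theta_0M$. If it had order $n+1$, expansion of its determinant would give a positive number, although its rank is at most $n$. So there is no early rejection. Since $c-2V\le0$, the test accepts.

For item 2, run the test at level $\tau-2$. It accepts, and $Z(\tau)\subset P-P\subset(n+2)e^2\theta_0^{-1}Z(\tau)$. Apply John's theorem to $P-P$. □

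For $z\in K(\tau)$ we write $E(z,\tau):=\{x\in Q:|x-z|_\tau\le1\}$. This set contains $K(\tau)$.

### 3.2 Steady Subspaces

For a subspace $S$, let $A_S(\tau):=-\log\mathrm{vol}(Z(\tau)\cap S)$. For a line $\mathbb Rv$ this is $\log\|v\|_\tau$ plus a constant. We call $S$ *$\delta$-steady* on an interval if $A_S$ is within $\delta$ of an affine function there.

Two Euclidean norms $|\cdot|_{t_0}$ and $|\cdot|_{t_1}$ on $S$ have a common orthogonal basis. A *leading subspace* of dimension $m$ is the span of the $m$ basis vectors with the largest ratios $|v|_{t_1}/|v|_{t_0}$. Among $m$-dimensional subspaces of $S$, it maximizes the factor by which the volume of the unit ball shrinks.

**Lemma 3.4** *Let $I=[t_0,t_2]$ consist of free levels, and let $S$ be a subspace.*

1. *On $I$, the function $A_S$ exceeds its chord by at most $D$.*
2. *Suppose $S$ is $\delta$-steady on $I$, with $\delta\ge D$. Let $t_1\in I$ satisfy $t_1-t_0\ge(t_2-t_0)/4$, and let $U\subset S$ be a leading subspace of dimension $m$ for $|\cdot|_{t_0}$ and $|\cdot|_{t_1}$. Then $U$ is $O(m\delta)$-steady on $I$. Moreover, for all $t\le t'$ in $I$ and all $m$-dimensional $U'\subset S$,*
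$$A_{U'}(t')-A_{U'}(t)\le A_U(t')-A_U(t)+O(m\delta).$$

**Proof** Choose Euclidean norms on $S$ with $N_\tau\le\|\cdot\|_\tau\le\sqrt n\,N_\tau$ for $\tau=t_0,t_2$. In a common orthogonal basis $e^i$, interpolate them by
$$N_\tau\Big(\sum_ix_ie^i\Big)^2=\sum_ix_i^2e^{2w_i(\tau-t_0)},\qquad w_1\ge w_2\ge\cdots.$$
Apply item 3 of Lemma 3.2 to each $e^i$ at a minimizer. Convexity of $b$ and the triangle inequality give $\|\cdot\|_\tau\le\gamma N_\tau$ on $I$, where $\gamma=44nd^4$.

The function $\hat A(\tau)=-\log\mathrm{vol}\{N_\tau\le1\}$ is affine. We have $A_S\le\hat A+n\log\gamma$ on $I$, and $A_S\ge\hat A$ at the endpoints. This proves item 1.

If $S$ is $\delta$-steady, then $A_S\ge\hat A-2\delta$ on $I$. So $Z(\tau)\cap S$ contains the ellipsoid $\{N_\tau\le1/\gamma\}$ and has at most $e^{2\delta+D}$ times its volume. Comparison with a double cone shows that it lies in $ne^{2\delta+D}$ times that ellipsoid. Thus $\|\cdot\|_\tau$ and $N_\tau$ agree up to a factor $e^{O(\delta)}$.

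Put $\omega=w_1+\dots+w_m$. It follows that
$$A_{U'}(t')-A_{U'}(t)\le\omega(t'-t)+O(m\delta)$$
for every $U'$, with equality up to $O(m\delta)$ for the span of $e^1,\dots,e^m$.

Let $\phi(t)=A_U(t)-A_U(t_0)-\omega(t-t_0)$. Then $\phi\le O(m\delta)$ on $I$. Since $U$ is leading, $\phi(t_1)\ge-O(m\delta)$. The same lower bound holds for $t\le t_1$ by the last display on $[t,t_1]$. It holds for $t\ge t_1$ by item 1 for $U$ on $[t_0,t]$, because $(t_1-t_0)/(t-t_0)\ge1/4$. Hence $|\phi|=O(m\delta)$, which proves item 2. □

### 3.3 The Diameter Step

The step has two parameters, $k\ge1$ and $\delta_1\ge nD$. From them we define
$$\delta:=C_1\delta_1,\qquad\mu:=C_2k^2\delta,\qquad B:=2n\mu,\qquad T:=e^{5B}. \tag{4}$$
The constants $C_1$ and $C_2$ are chosen large, in that order.

**Lemma 3.5** *Let $[t_0,t_2]$ consist of free levels, with $t_0+\mu\le t\le t_2-\mu$ and $t_2\le t+2B$. Let $W$ be a subspace such that*
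$$\|u\|_{t_0+\mu}\le T^{-4}\|u\|_t\qquad(u\in W). \tag{5}$$
*Let $v\in W$ have $|v|_t=1$, and suppose that on $[t_0,t_2]$ the function $\log\|v\|_\tau$ is within $\delta$ of an affine function of slope at least $1/(2k)$. Let $z\in K(t)$ and $\bar x\in K(t_2)\cap(z+W)$.*

*Then $z\pm Tv\in Q$, the function $\lambda$ in (2) is well defined, and*
$$\|\lambda(\bar x)v\|_{t_2-\mu}\le e^{-\delta}. \tag{6}$$
*For $u\in W$ and $\tau\in[t_0+\mu,t_2-\mu]$, the linear part $h$ of $\lambda$ satisfies*
$$|h(u)|\le d^{O(1)}\frac{\|u\|_\tau}{\|v\|_\tau}+e^{-4B}\frac{\|u\|_t}{\|v\|_t}. \tag{7}$$

**Proof** *A dominant term.* Write $F(\bar x+sv)=\sum_jc_js^j$, and let $b$ be as in Lemma 3.2. It is convex, and within $2\delta$ of an affine function of slope $\omega\ge1/(2k)$. On $J=[t_0+\mu/2,t_2-\mu/2]$ all its slopes are therefore within $8\delta/\mu$ of $\omega$. These slopes are reciprocals of integers at most $3k$, and distinct such reciprocals differ by at least $1/(9k^2)$. So one index $q\le3k$ attains the maximum defining $b$ throughout $J$.

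For $\tau\in J$ define $R(\tau)$ by $|c_q|R(\tau)^q=e^{-\tau}$. Then
$$|c_j|\le|c_q|R(\tau)^{q-j}\quad(j\ge0),\qquad d^{-O(1)}\le R(\tau)\|v\|_\tau\le d^{O(1)}. \tag{8}$$
Put $t'=t_0+\mu$. We have $R(t)=e^{\pm O(\delta)}$, and (5) gives $R(t')\ge e^{-O(\delta)}T^4$. By (3) and (5), $t-t'\ge20B$. By (5) and Lemma 3.2, $x\pm Tv\in Q$ for all $x\in K(t-1)$.

Use (8) at $\tau=t$ for $j<q$, and at $\tau=t'$ for $j>q$. This shows that $c_qs^q$ dominates at $s=\pm T$. Since $F\ge0$ on $Q$, the index $q$ is even and $c_q>0$. Let $\mathcal E$ denote any quantity of size at most $e^{O(k\delta)}c_qT^{q-2}$. The same bounds give
$$\Psi(\bar x)=2c_{q-1}T^{q-1}+\mathcal E. \tag{9}$$

*Linearization errors.* We consider two kinds of polynomial in $s$. The first is
$$g_u(s)=\nabla F(\bar x+sv)^\top u,\qquad u\in W,\ \|u\|_t\le e.$$
The second, for $x,x'\in K(t-1)$ with $u=x-x'\in W$, is
$$r(s)=F(x+sv)-F(x'+sv)-\nabla F(x'+sv)^\top u.$$
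Let $p$ be either one, and let $\tau\in\{t',t\}$. Items 1 and 2 of Lemma 3.2 give $|p(s)|\le d^{O(1)}e^{-\tau}\|u\|_\tau$ when $\|sv\|_\tau\le1/\kappa$. By Lemma 3.1,
$$|p_j|\le d^{O(j+1)}c_qR(\tau)^{q-j}\|u\|_\tau.$$
Use this with $\tau=t$ for $j\le q-2$, and with $\tau=t'$ and (5) for $j\ge q$. The result is
$$p(\pm T)=\pm p_{q-1}T^{q-1}+\mathcal E. \tag{10}$$
By convexity, both $r(T)$ and $r(-T)$ are nonnegative. Hence (10) forces $r(\pm T)=\mathcal E$.

Let $\bar h(u)$ be the coefficient of $s^{q-1}$ in $\nabla F(\bar x+sv)^\top u$, divided by $qc_q$. It is linear in $u$, and $\bar h(v)=1$. Take $x=\bar x+u$ with $u\in W$ and $\|u\|_t\le1/\kappa$, so that $x\in K(t-1)$. The bound on $r$, with $x'=z$ and with $x'=\bar x$, shows that the linearizations of $\Psi$ at $z$ and at $\bar x$ differ at $x$ by $\mathcal E$. With (9) and (10) this gives
$$\frac{\Psi(z)+\nabla\Psi(z)^\top(x-z)}{2qc_qT^{q-1}}=\frac{c_{q-1}}{qc_q}+\bar h(u)+O\big(e^{O(k\delta)}/T\big).$$
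Apart from the error term, both sides are affine in $u$. So their linear parts differ by at most $e^{O(k\delta)}\|u\|_t/T$ on $W$. In particular, the linear part on the left is at least $1/2$ at $v$, so $\lambda$ is well defined. Since $T=e^{5B}$ and $B\ge2C_2k\delta$, we obtain
$$|\lambda(\bar x)|\le\frac{2|c_{q-1}|}{c_q}+\frac{e^{-4B}}{\|v\|_t},\qquad|h(u)|\le2|\bar h(u)|+e^{-4B}\frac{\|u\|_t}{\|v\|_t}.$$

*The two estimates.* By (8),
$$|c_{q-1}|/c_q\le R(t_2-\mu/2)=e^{-\mu/(2q)}R(t_2-\mu).$$
Also $\|v\|_{t_2}\le e^{2B}\|v\|_t$. Together these prove (6).

Let $\tau\in[t_0+\mu,t_2-\mu]$ and $R(\tau)\le s\le64d^4R(\tau)$. By (8) at the two ends of $J$,
$$\sum_j|c_j|s^j\le2c_qs^q\le e^{-t_0}.$$
So the segment from $\bar x$ to $\bar x+sv$ stays in $Q$. Apply item 1 of Lemma 3.2 at the level $-\log(2c_qs^q)\le\tau$. It gives $|\nabla F(\bar x+sv)^\top u|\le4d^2c_qs^q\|u\|_\tau$. Item 3 of Lemma 3.1 now yields $|\bar h(u)|\le d^{O(1)}R(\tau)\|u\|_\tau$, and (7) follows from (8). □

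We apply this lemma repeatedly, removing the direction that has been shrinking fastest.

**Diameter Procedure**

Step 1 [Initialization] Given $t_0<t$, $z\in K(t)$ and a subspace $W$, set $S=W$, $Y=z+W$ and $i=0$.

Step 2 [Direction] If $S=\{0\}$, return the single point of $Y$. Otherwise put $t'=t_0+i\mu$, and choose $v\in S$ with $|v|_t=1$ maximizing $|v|_t/|v|_{t'}$. If this ratio is less than $e^{(t-t')/k}$, go to Step 4.

Step 3 [Hyperplane] Form $\lambda$ by (2). Replace $Y$ by $Y\cap\{\lambda=0\}$, $S$ by $S\cap\ker h$, and $i$ by $i+1$. Return to Step 2.

Step 4 [Slow directions] Run $O(nB/k)$ steps of the center of gravity method on $Y\cap E(z,t)$, and return the best point.

**Lemma 3.6** *Suppose $[t_0,t+2B]$ consists of free levels and $W$ is $\delta_1$-steady on it. Suppose also that $\|u\|_{t_0}\le e^{-21B}\|u\|_t$ on $W$, and that $z+W$ meets $K(t+2B)$. Then the procedure returns a point of $(z+W)\cap K(t+B+2)$. If $k=2d$, it never reaches Step 4.*

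**Proof** We may assume $W\ne\{0\}$, so that $t-t_0\ge21B$. Fix $\bar x\in(z+W)\cap K(t+2B)$. Let $I_i=[t_0+i\mu,\,t+2B-i\mu]$. We claim that after $i$ hyperplanes, $S$ is $(\delta_1+O(iD))$-steady on $I_i$.

Assume this for $i$. Since $iD\le\delta_1$, Lemma 3.4 shows that $\mathbb Rv$ is $\delta$-steady on $I_i$. The slope of the approximating affine function is at least $1/(2k)$ if Step 3 is taken, and at most $2/k$ otherwise.

In the first case Lemma 3.5 applies on $I_i$, with (5) following from (3). The last term of (7) is at most $\|u\|_\tau/\|v\|_\tau$. For $\tau\ge t$ this follows from (3), for all $u\in W$. For $\tau\le t$ and $u\in S$ it follows from the last assertion of Lemma 3.4. In both situations, for $\tau\in I_{i+1}$,
$$\|h(u)v\|_\tau\le d^{O(1)}\|u\|_\tau. \tag{11}$$
Let $S'=S\cap\ker h$. By (11), $Z(\tau)\cap S$ agrees, up to a dilation by $d^{O(1)}$, with the sum of its sections by $S'$ and $\mathbb Rv$. Hence on $I_{i+1}$,
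$$A_S=A_{S'}+A_{\mathbb Rv}+\text{constant}+O(D).$$
Suppose $S$ is $\sigma$-steady, so that $A_S$ lies at most $2\sigma$ below its chord on $I_{i+1}$. By item 1 of Lemma 3.4, $A_{S'}$ lies at most $2\sigma+O(D)$ below its chord, and at most $D$ above it. Thus $S'$ is $(\sigma+O(D))$-steady, which proves the claim.

Put $t^*=t+2B-n\mu=t+3B/2$. Starting from $\bar x$, apply the maps $x\mapsto x-\lambda(x)v$ in the order in which they were generated. Each direction lies in the kernels of the earlier functionals, so the final point $\hat x$ lies in $Y$. By (6) and (11),
$$\|\hat x-\bar x\|_{t^*}\le d^{O(n)}e^{-\delta}\le1/(2\kappa).$$
By Lemma 3.2, the set $G=\hat x+\{u\in S:\|u\|_{t^*}\le1/(2\kappa)\}$ lies in $Y\cap K(t^*-1)$. This finishes the proof if $S=\{0\}$.

If Step 4 is reached, the slope bound $2/k$ and Lemma 3.4 give $\|u\|_{t^*}\le e^{O(B/k)}\|u\|_t$ on $S$. So $G$ has relative volume at least $e^{-O(nB/k)}$ in $Y\cap E(z,t)$, and Step 4 finds a point of $K(t^*-1)$.

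Finally, by Lemma 3.2 the ratio in Step 2 is always at least $e^{(t-t')/d-O(D)}$. For $k=2d$ this exceeds the threshold. □

## 4 The DIAM Algorithm

The algorithm tries to cross a block of levels $[\tau,\tau+\ell]$ using the Block Procedure stated below. If the attempt fails, it halves the block.

Put $\delta_0:=\delta_1/(C_3n)$, where $C_3$ is a large constant. There are two rules for choosing the parameters in (4).

- **Rule A.** Take $\delta_0=2D$, and determine $k$ from $\ell=kB^2$.
- **Rule B.** Take $k=2d$, and determine $\delta_0$ from $\ell=25dB$.

Let $\ell_0$ be the least $\ell$ for which the chosen rule gives $k\ge1$ and $\delta_0\ge2D$. It is $\mathrm{poly}(n,\log d)$ under Rule A and $\mathrm{poly}(n,d)$ under Rule B.

**Algorithm DIAM$(\tau,\ell)$**

Step 1 [Check] Let $z\in K(\tau)$ be the best point found so far. If the test of Lemma 3.3 accepts $z$ at level $\tau+\ell$, return.

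Step 2 [Short block] If $\ell<\ell_0$, run $O(n(\ell+D))$ steps of the center of gravity method on $E(z,\tau)$, and return.

Step 3 [Attempt] Run the Block Procedure. If it succeeds, return.

Step 4 [Bisection] Call DIAM$(\tau,\ell/2)$, then DIAM$(\tau+\ell/2,\ell/2)$.

**Theorem 4.1** *Let Assumption 2.1 hold and let $\Lambda=\log(1/\epsilon)\ge2$. Suppose the starting point $x^0\in Q$ satisfies $F(x^0)\le\min_{\partial Q}F+\epsilon$. Then DIAM$(0,\Lambda)$ finds a point with $F\le\min_QF+\epsilon$. The number of evaluations is at most*
$$\mathrm{poly}(n,\log d)\,\Lambda^{9/10}\log\Lambda\quad\text{under Rule A},\qquad\mathrm{poly}(n,d)\log^2\Lambda\quad\text{under Rule B}.$$

We prove this through three lemmas. Let $\nu=O(nD+n\log\Lambda)$ bound the cost of Lemma 3.3. The first lemma deals with the directions outside $W$.

**Lemma 4.2** *Given $z\in K(t)$ and an affine subspace $Y$, one can find with $O(nB+\nu)$ evaluations either a point of $Y\cap K(t+2B)$, or a compact convex set $P\supset K(t+2B+3)$ disjoint from $Y$.*

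**Proof** If $\Omega=Y\cap E(z,t)$ is empty, take $P=E(z,t)$. Otherwise run $O(nB)$ steps of the center of gravity method on $\Omega$, obtaining points $x^j$ and gradients $g^j$. Test the best point at level $t+2B$, and return it if it is accepted.

If it is rejected, put $V=e^{-t-2B-3}$ and $c=\min\{F(z)+e^{-t},\min_jF(x^j)\}$. Then $2V\le c\le2e^{-t}$. Hence the set
$$P=\{x\in E(z,t):F(x^j)+(g^j)^\top(x-x^j)\le c-V\text{ for all }j\}$$
contains $K(t+2B+3)$.

Suppose $x\in P\cap Y$, and let $V_j=\max\{F(x^j),e^{-t}\}$. Considering separately the cases $F(x^j)\le4e^{-t}$ and $F(x^j)>4e^{-t}$, we get
$$(g^j)^\top(x-x^j)\le-e^{-2B-3}V_j/4.$$
By Lemma 3.2, the linear function defined by $g^j$ varies by at most $4d^2e^DV_j$ on $E(z,t)$. So a copy of $\Omega$, contracted toward $x$ by a factor $e^{-O(B)}$, strictly satisfies every cut. This is impossible after a sufficiently large multiple of $nB$ steps. □

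**Block Procedure**

Step 1 [Splitting] Take a common orthogonal basis for $|\cdot|_{\tau-\ell}$ and $|\cdot|_\tau$. Let $W$ be spanned by the basis vectors with $|v|_\tau/|v|_{\tau-\ell}\ge e^{22B}$, and let $\pi$ be the orthogonal projection onto $W^\perp$. Set $\Omega=\pi E(z,\tau)$ and $t=\tau$. If $W=\mathbb R^n$, go to Step 3.

Step 2 [Slice] Apply Lemma 4.2 to $Y=y+W$, where $y$ is the centroid of $\Omega$. If it gives a set $P$, replace $\Omega$ by $\Omega\cap\pi P$ and repeat this step. Otherwise replace $z$ by the point found, and $t$ by $t+2B$.

Step 3 [Advance] If $t\ge\tau+\ell$, report success. Otherwise run the Diameter Procedure with $t_0=\tau-\ell$, and test its output at level $t+B$. If it is accepted, take it as $z$, replace $t$ by $t+B$, and repeat this step. If not, go to Step 2.

The procedure reports failure if $\tau<\ell$, if an operation is undefined, if a point outside $Q$ is requested, or if the evaluation bound in the next lemma would be exceeded. It always maintains $z\in K(t)$, so a reported success is correct.

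**Lemma 4.3** *Let $\ell\ge\ell_0$ and $\tau\ge\ell$. Suppose $I=[\tau-\ell,\tau+2\ell]$ consists of free levels and $\mathbb R^n$ is $\delta_0$-steady on $I$. Then the Block Procedure succeeds within $O(n^2\nu\ell/k)$ evaluations under Rule A, and within $O(nd\nu)$ evaluations under Rule B.*

**Proof** By Lemma 3.4 and the choice of $C_3$, the subspace $W$ is $\delta_1$-steady on $I$. Its definition gives $\|u\|_{\tau-\ell}\le e^{-21B}\|u\|_t$ for $u\in W$ and $t\ge\tau$. By Lemma 3.6, Step 3 can reject only if the current slice misses $K(t+2B)$. Each rejection is therefore followed by a reduction of $\Omega$.

Next we bound the number of reductions. The function $-\log\mathrm{vol}\,\pi Z(t)$ equals $A_{\mathbb R^n}(t)-A_W(t)+O(n)$, so it is within $O(\delta_1)$ of an affine function on $I$. By the definition of $W$, it increases by $O(nB)$ on $[\tau-\ell,\tau]$. Hence it also increases by $O(nB)$ on $[\tau,\tau+2\ell]$. Thus $\pi K(\tau+2\ell)$ has relative volume at least $e^{-O(nB)}$ in the initial $\Omega$. Every reduction keeps this set and removes the centroid, so there are $O(nB)$ reductions.

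Step 2 is therefore executed $O(nB)$ times, and Step 3 is executed $O(\ell/B+nB)$ times. Step 3 costs $O(n\nu+nB/k)$ evaluations. With $\ell=kB^2$, the total is $O(n^2\nu\ell/k)$.

Under Rule B, every ratio in Step 1 is at least $e^{\ell/d-O(D)}\ge e^{22B}$, so $W=\mathbb R^n$. There are then $O(d)$ executions of Step 3 and none of Step 2. Each costs $O(n\nu)$, by the last assertion of Lemma 3.6. □

**Lemma 4.4** *Under the hypotheses of Theorem 4.1, the Block Procedure fails on $O(n\ell/\delta_0)$ blocks of each length $\ell\ge\ell_0$.*

**Proof** Write $F(x^0)=e^{-\tau_b}$. Blocks with $\tau+\ell+2\le\tau_b$ return in Step 1 of DIAM. If $F(x^0)<2\epsilon$, this accounts for all but $O(1)$ blocks of length $\ell$.

Otherwise $F\ge F(x^0)/2$ on $\partial Q$, so all levels from $\tau_b+2$ on are free. Discarding $O(1)$ further blocks, we may assume $\tau-\ell\ge\tau_b+2$.

Let $\check A$ be the convex envelope of $A_{\mathbb R^n}$ on $[\tau_b+2,3\Lambda]$. By Lemma 3.4, $\check A\le A_{\mathbb R^n}\le\check A+D$. By (3), the slopes of $\check A$ lie in $[0,n]$. If $\mathbb R^n$ is not $\delta_0$-steady on $[\tau-\ell,\tau+2\ell]$, the slope of $\check A$ rises by more than $\delta_0/(6\ell)$ in the interior of that interval. No point lies in more than three of these interiors. So at most $18n\ell/\delta_0$ of the intervals are of this kind, and Lemma 4.3 covers the others. □

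**Proof** (of Theorem 4.1) By (3), $K(\tau+\ell)$ has relative volume at least $e^{-O(n(\ell+D))}$ in $E(z,\tau)$. So Step 2 of DIAM is correct, and by induction every call reaches $K(\tau+\ell)$. Apart from the initial call, the number of calls of length $\ell$ is twice the number of failures of length $2\ell$.

Under Rule A there are $O(n\min\{\ell,\Lambda/\ell\})$ calls of length $\ell$. Since $k=(\ell/\ell_0)^{1/5}$, a call with $\ell\ge\ell_0$ costs $\mathrm{poly}(n,\log d)\,\nu\,\ell^{4/5}$, not counting its recursive calls. Over the lengths $\ell=\Lambda/2^j$,
$$\sum_\ell\min\{\ell,\Lambda/\ell\}\,\ell^{4/5}=O(\Lambda^{9/10}).$$
The calls with $\ell<\ell_0$ cost $\mathrm{poly}(n,\log d)$ in total.

Under Rule B, $\ell/\delta_0=O(n^2d^3)$. There are $O(\log\Lambda)$ lengths and $O(n^3d^3)$ calls of each length. Each call costs $\mathrm{poly}(n,d)\,\nu$. □

We now pass to analytic potentials, bound constraints and the residual.

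**Theorem 4.5** *Let $F$ be convex on $Q$, let $f=\nabla F$, and let $\Lambda=\log(1/\epsilon)\ge2$. Suppose a point $x^0\in Q$ with $F(x^0)\le\min_{\partial Q}F$ is given. A deterministic algorithm finds $x\in Q$ with $F(x)\le\min_QF+\epsilon$ and $\|H(x)\|\le\epsilon$, within the following numbers of evaluations of $(F,\nabla F)$.*

1. *Under Assumption 2.1, with $d$ known: the smaller of $\mathrm{poly}(n,\log d)\,\Lambda^{9/10}\log\Lambda$ and $\mathrm{poly}(n,d)\log^2\Lambda$.*
2. *If, for a known $r\in(0,1]$, $F$ extends holomorphically with $|F|\le1$ to $\{\zeta\in\mathbb C^n:\mathrm{dist}(\zeta_i,[-1,1])<r\text{ for all }i\}$: at most $\mathrm{poly}(n,\log(\Lambda/r))\,\Lambda^{9/10}$.*

*If no such $x^0$ is given, the same conclusions hold with $3^n$ times as many evaluations.*

**Proof** Let $L\ge1$ be a Lipschitz constant of $\nabla F$. We may take $L=nd^4$ in case 1, by Markov's inequality, and $L=2n/r^2$ in case 2, by Cauchy's estimate. The feasible step from $x$ to $x-H(x)/L$ lowers $F$ by at least $\|H(x)\|^2/(2L)$. After replacing $\epsilon$ by $\epsilon^2/(2L)$, it therefore suffices to treat function values.

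With $x^0$ given, case 1 is Theorem 4.1. Otherwise, minimize $F$ to within $\epsilon$ on each of the $3^n$ faces of $Q$, in order of dimension. On each face, the best of the points found on its facets satisfies the hypothesis of Theorem 4.1.

For case 2, put $\eta=\epsilon/(64n)$ and $d=\lceil(2^n\Lambda/r)^C\rceil$, with $C$ a large constant. Run the Rule A algorithm of case 1 on $F/4+\eta\|x\|^2$, with degree $d$ and tolerance $\epsilon/16$. Stop if an operation is undefined or if its evaluation bound $N$ would be exceeded. This $N$ has the size asserted in the theorem, and $d$ is at least a large multiple of $((n+N+\Lambda)/r)^2$. We show that the run is also a run on a convex polynomial.

Let $p$ be the Chebyshev expansion of $F$, truncated at total degree $d$. The coefficient with multi-index $\alpha$ is at most $2^n(1+r/2)^{-|\alpha|}$ in size. By Markov's inequality, for $j\le2N+1$ the $j$th derivative satisfies
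$$\max_Q\|\nabla^j(F-p)\|\le2^n\sum_{m>d}(m+1)^nm^{2j}(1+r/2)^{-m}\le e^{-rd/8}.$$

List each evaluation point twice, padding if necessary, as $a^0,\dots,a^{2N-1}$. The Kergin interpolant of $F-p$ is
$$\tilde p(x)=\sum_{j=0}^{2N-1}\int_{\Delta_j}\nabla^j(F-p)\Big(\sum_{i\le j}\theta_ia^i\Big)[x-a^0,\dots,x-a^{j-1}]\,d\theta,$$
where $\Delta_j$ is the standard simplex, with total mass $1/j!$. It has degree less than $2N$, and it matches the value and gradient of $F-p$ at each doubled node [8]. On $Q$, its derivatives of order at most two are bounded by $(2N)^3(2\sqrt n)^{2N}e^{-rd/8}$. So those of $F-p-\tilde p$ are bounded by $\eta$.

The polynomial $(p+\tilde p)/4+\eta\|x\|^2$ therefore satisfies Assumption 2.1. When $x^0$ is given, it also satisfies the starting condition with tolerance $\epsilon/16$. It produces exactly the evaluations that were observed. Hence the run ends at a point that minimizes it to within $\epsilon/16$, and this point minimizes $F$ to within $\epsilon$. □

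## 5 Lower Bounds under Pseudo-Monotonicity at a Solution

We now drop the convex potential and assume only (1). In this section an evaluation returns $f$ and its Jacobian.

**Theorem 5.1** *Let $k_1,\dots,k_n\ge2$ be integers with maximum $k$. Put $P_0=1$, $P_i=k_1\cdots k_i$ and $N=P_n$. Suppose that, for a sufficiently large absolute constant $C$,*
$$\log(1/\epsilon)\ge CnN\log(nk)\sum_ik_i/P_{i-1}.$$
*Then every deterministic algorithm making fewer than $N$ evaluations returns a point with $\|H\|>\epsilon$ on some polynomial map $f$ with the following properties. Its degree is at most $2n\sum_ik_i+1$, it satisfies $\|f\|\le1$ on the polydisc $\{|\zeta_i|\le2\}$, and it satisfies (1) at an interior zero $x^*$.*

**Proof** Count the output as the last of $N$ queries $x^1,\dots,x^N$. We construct nested boxes $Q_t$, with centers $c^t$ and half-sides $r_{t,i}$. We also maintain polynomials $p_i(x_1,\dots,x_i)$ with $1/2\le p_i\le1$ on $Q_t$. Initially $Q_0=Q$ and $p_i=1$. Let $\theta=1/(2n)$ and $\sigma=\theta/(4nk^2)$.

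*The boxes.* At time $t$, let $j\le n$ be the largest index such that $P_{j-1}$ divides $t$. Polynomials in $x_1,\dots,x_j$ of degree at most $k_i$ in each $x_i$ form a space of dimension greater than $P_j$. Replace $p_j$ by a nonzero such polynomial that vanishes at the last $\min\{t,P_j\}$ queries, including $x^t$.

Contract the first $j$ sides of $Q_{t-1}$ about its center by the factor $\theta$. Scale $p_j$ so that $\max p_j=\max|p_j|=1$ on the resulting box. Within that box choose $Q_t$ containing a maximizer of $p_j$, with $r_{t,i}=\sigma r_{t-1,i}$ for $i\le j$ and the other sides unchanged. Markov's inequality gives $p_j\ge1/2$ on $Q_t$.

By induction, after time $t$ the product $p_i\cdots p_n$ vanishes at the first $P_{i-1}\lfloor t/P_{i-1}\rfloor$ queries. Indeed, for $i>j$ neither the product nor this number has changed. For $i\le j$, the factor $p_{j+1}\cdots p_n$ covers all but at most the last $P_j$ queries, and $p_j$ covers those.

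Thus $w_t:=(p_1\cdots p_n)^2$ vanishes with its gradient at $x^1,\dots,x^t$, and $4^{-n}\le w_t\le1$ on $Q_t$. In particular, no query lies in $Q_N$.

*The answers.* Let $A=4^{n+1}$, $w_0=1$ and $g^t_i(x)=(x_i-c^t_i)/r_{t,i}^2$. Define
$$G^t:=\sum_{s=1}^tA^sw_{s-1}g^s.$$
Answer query $t$ with the value and Jacobian of $\gamma G^t$, where $\gamma>0$ is a number fixed in advance and specified below. Later terms do not change this answer.

Put $x^*=c^N$. Then $|x^*_i-c^t_i|\le\theta r_{t,i}$ for all $t$ and $i$. In coordinates centered at $c^t$ and scaled by $r_{t,i}$, we have
$$g^t(x)^\top(x-x^*)=\|\xi\|^2-\xi^\top\xi^*,\qquad\|\xi^*\|\le1/2.$$
This is at least $-1/16$ everywhere, and at least $1/2$ outside $Q_t$. So for $x\in Q_{t-1}\setminus Q_t$,
$$G^N(x)^\top(x-x^*)\ge\frac{A^t4^{-n}}2-\frac1{16}\sum_{s<t}A^s\ge1. \tag{12}$$

*Completion of the map.* Let $\Gamma=\prod_i(7/r_{N,i})^{k_i}$. Since $r_{N,i}=\sigma^{N/P_{i-1}}$, this number is known in advance, and
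$$\log\Gamma=O\Big(N\log(nk)\sum_ik_i/P_{i-1}\Big).$$
A polynomial of degree $m$ bounded by one on $[-1,1]$ has modulus at most $(2|\zeta|+1)^m$ at $\zeta\in\mathbb C$ [4]. So every $p_i$ we have used is bounded by $\Gamma$ on the polydisc. Hence $w_N$ and $G^N$ are bounded there by $\Gamma^{O(n)}$, and so are their Lipschitz constants on $Q$. Set
$$f(x):=\gamma\Big[G^N(x)+w_N(x)\Big(\beta(x-x^*)-\frac{G^N(x^*)}{w_N(x^*)}\Big)\Big].$$
This map agrees with all the answers, and $f(x^*)=0$.

Choose $\beta=\Gamma^{O(n)}$ large. Outside $Q_N$ we have $\|x-x^*\|\ge1/\Gamma$, so the added term only increases the left side of (12). On $Q_N$, the terms not involving $\beta$ have a sum of norm at most $\Gamma^{O(n)}\|x-x^*\|$, while $w_N\ge4^{-n}$. Thus (1) holds on all of $Q$.

Finally choose $\gamma=\Gamma^{-O(n)}$ so that $\|f\|\le1$ on the polydisc. The projection inequality gives $f(x)^\top(x-x^*)\le(1+2\sqrt n)\|H(x)\|$ on $Q$. By (12), the output has residual at least $\gamma/(1+2\sqrt n)>\epsilon$. □

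**Corollary 5.2** *Consider deterministic algorithms that reach $\|H\|\le\epsilon$ on maps satisfying (1) that are holomorphic and bounded by one on the polydisc of radius two.*

1. *For fixed $n$ and large $\Lambda$, they need at least $c_n(\Lambda/\log\Lambda)^{1-2^{-n}}$ evaluations in the worst case, where $c_n>0$.*
2. *For every integer $k\ge2$, they need $k^n$ evaluations on polynomial maps of degree at most $2n^2k+1$, for some $\Lambda=O(nk^{n+1}\log(nk))$.*

**Proof** For item 1, take $k_i=s^{2^{i-1}}$. Then $k_i/P_{i-1}=s$ and $N=s^{2^n-1}$. Choose the largest integer $s$ that Theorem 5.1 allows. For item 2, take $k_i=k$. □

Item 1 excludes every bound of the form $C(n)\Lambda^{1-c}$ with $c>0$ independent of $n$. Item 2 excludes $3^n\,\mathrm{poly}(n,d,\log\Lambda)$.

## 6 Conclusions

For complementarity problems with an analytic convex potential, the error can be made to decrease superlinearly in the number of evaluations, however singular the solution is. The exponent in the rate does not depend on the dimension. When the initial level set stays inside the box, the constant is polynomial in the dimension. Pseudo-monotonicity at a solution suffices for global convergence, but it does not suffice for a deterministic bound of either kind proved here.

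We do not claim that the exponent $9/10$ is optimal. The polynomial factors are large, and we have not studied rounding errors or tested the method. The algorithm also uses values of the potential, which have no counterpart in the lower bound. It remains open whether the factor $3^n$ can be removed, and whether monotone maps without a potential admit a dimension-free exponent below one.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition", arXiv:2504.03432.

[2] S. C. Billups and M. C. Ferris, "QPCOMP: A quadratic programming based solver for mixed complementarity problems", *Mathematical Programming* 76 (1997) 533–562.

[3] M. Blanchard, J. Zhang and P. Jaillet, "Memory-constrained algorithms for convex optimization via recursive cutting-planes", arXiv:2306.10096.

[4] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, New York, 1995).

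[5] J. Bruna, A. Nagel and S. Wainger, "Convex hypersurfaces and Fourier transforms", *Annals of Mathematics* 127 (1988) 333–365.

[6] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes", *Pacific Journal of Mathematics* 10 (1960) 1257–1261.

[7] C.-P. Lee and S. J. Wright, "Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions", arXiv:2602.10470.

[8] C. A. Micchelli, "A constructive approach to Kergin interpolation in $\mathbb R^k$: Multivariate B-splines and Lagrange interpolation", *Rocky Mountain Journal of Mathematics* 10 (1980) 485–497.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[10] M. J. D. Powell, "An efficient method for finding the minimum of a function of several variables without calculating derivatives", *The Computer Journal* 7 (1964) 155–162.

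[11] J. Renegar, "On the worst-case arithmetic complexity of approximating zeros of polynomials", *Journal of Complexity* 3 (1987) 90–113.

[12] C. A. Rogers and G. C. Shephard, "Convex bodies associated with a given convex body", *Journal of the London Mathematical Society* 33 (1958) 270–281.

[13] H. Schulz, "Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms", *Indiana University Mathematics Journal* 40 (1991) 1267–1275.

[14] A. Soleymani, G. Farina and P. Jaillet, "Resolvent ellipsoid for Minty set inclusions", arXiv:2611.11691.
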